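# Graded Forward–Backward Group Selection: A Sharp Recovery Threshold for General Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper strengthens the main theorem of Peng, Zheng and Huang on forward–backward group selection. In the algorithm studied here, a group enters and leaves the model through $O(\log\kappa)$ levels, where $\kappa$ is the restricted condition number. We prove (1) an inequality that compares the output with all sparse vectors at once and pays the factor $\kappa$ only for missed groups; (2) bounds on estimation error, objective error and false selections that gain a factor of order $\kappa$ and allow a separate threshold for each group; (3) exact recovery whenever the cost of omitting a true group exceeds, by a factor above $\kappa$, the gain from adding a false one; and (4) an unconditional exponential query lower bound for every factor below $\kappa$. The threshold is therefore sharp, including its constant.

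**Keywords:** group sparsity; forward–backward selection; restricted strong convexity; stability; query complexity

**MSC:** 90C26; 68Q17; 62J07; 94A12

## 1. Introduction

Feature selection seeks a model that fits the data and uses few variables. Suppose that the coordinates of $\beta\in\mathbb R^d$ are partitioned into groups $G_1,\dots,G_m$, and let $Q$ be a convex smooth loss. The problem is

$$\min_\beta Q(\beta)\quad\text{s.t.}\quad\|\beta\|_{2,0}\le k,\tag{1}$$

where $\|\beta\|_{2,0}$ counts the nonzero groups. It is NP-hard already for least squares.

Forward–backward (FoBa) methods approach (1) by adding useful features and deleting those that have become redundant. They were analyzed for least squares in [2], for general losses in [3,4], and for groups in [1,5].

Let $\beta^*$ be the target and $F^*$ its set of groups, and put $\eta=\|\nabla Q(\beta^*)\|_{2,\infty}$. Write $\mu$ for the restricted strong convexity constant, $L$ for the smoothness constant on one group, and $\kappa=L/\mu$. Counted in groups, Theorem 1 of Peng, Zheng and Huang [1] states that a stopping level $\epsilon_G>2\sqrt2\kappa\eta$ gives

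$$\|\hat\beta-\beta^*\|^2\le\frac{8\epsilon_G^2}{\mu^2}\bar\Delta,\qquad Q(\hat\beta)-Q(\beta^*)\le\frac{\epsilon_G^2}{\mu}\bar\Delta,\qquad\frac{|\hat F\setminus F^*|}{8\kappa^2}\le|F^*\setminus\hat F|\le2\bar\Delta.\tag{2}$$

Here $\bar\Delta$ counts the missed groups of norm below $2\sqrt2\epsilon_G/\mu$. (The printed support bound has a further factor of the group size. It comes from applying Lemma 3 of [1], which counts groups, to a count of features. We quote the form that the lemma supports.)

Two other lines of work are relevant. Concave regularization recovers the support when the true coefficients exceed a multiple of $\eta/\mu$ [6–8]. Refined thresholding and adaptive regularization match the best $k$-sparse objective value with $O(\kappa k)$ features [9,10], and [11] gives a conditional hardness result for this linear dependence. The first line measures signal by coefficients and noise by gradients. Each of these measurements can misjudge the effect on the objective by a factor $\kappa$. The second line returns an enlarged model and does not solve (1).

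We measure signal and noise by their effect on the objective. Suppose that omitting true groups costs at least $a$ per group, and that adding false groups gains at most $b$ per group. Exhaustive search with an $\ell_{2,0}$ penalty then finds $F^*$ if $a>b$. This is stability in the sense of Bilu and Linial [12]. We determine how large $a/b$ must be for an efficient method.

The contributions are as follows.

1. We prove a comparison inequality that holds for all sparse targets simultaneously.
2. We deduce the three bounds of (2) with $\kappa$ in place of $\kappa^2$, and with group-specific thresholds.
3. We obtain exact recovery for every ratio $a/b$ above $\kappa$.
4. We show that every ratio below $\kappa$ can require exponentially many queries.

Several ingredients come from earlier work. The fractional objective below is a perspective relaxation [14,15], and its rounding is a sampling argument of the kind used in [14,16]. Coordinatewise ridge weights appear in [10], logarithmic reweighting in [17], and decreasing penalties that keep iterates sparse in [18]. The comparison inequality is an in-expectation form of the certified solutions of [13]. The lower bound hides a random set from the oracle, as in [19]. The new step is a pricing of levels under which the losses from adding and from deleting groups amount to one factor $\kappa$ in total.

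## 2. Materials and Methods

### 2.1. Algorithm

All supports are sets of group indices. The block of $\beta$ on $G_g$ is $\beta_g$, and $\|\cdot\|$ is the Euclidean norm. Each group has a price $\lambda_g>0$, and $\lambda(F)=\sum_{g\in F}\lambda_g$. Let

$$V(F)=\min\{Q(\beta):\beta\text{ is supported in }F\}.$$

For $p\in[0,1]^m$, define

$$\Phi(p)=\min\Big\{Q(\beta)+\frac L2\sum_{g:\,p_g>0}\Big(\frac1{p_g}-1\Big)\|\beta_g\|^2\ :\ \beta_g=0\text{ if }p_g=0\Big\}.\tag{3}$$

Thus $\Phi(\mathbf 1_F)=V(F)$. If $\beta$ is the minimizer in (3), put

$$x_g=\beta_g-\nabla_gQ(\beta)/L,\qquad\pi_g=\tfrac L2\|x_g\|^2.$$

The first-order conditions give, for every $g$,

$$\beta_g=p_gx_g,\qquad\nabla_gQ(\beta)=-L(1-p_g)x_g,\qquad\Phi(p)=Q(\beta)+\sum_gp_g(1-p_g)\pi_g.\tag{4}$$

Fix an accuracy $\delta\in(0,1]$ and put $r=1+\delta$. Let $J$ be the least integer with $r^J\ge r\kappa$, and set

$$K=r^J,\qquad\theta=1-1/K,\qquad\Gamma=r^2K.$$

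Then $r\kappa\le K<r^2\kappa$ and $\Gamma<(1+\delta)^4\kappa$. Each group carries a level $j_g\in\{0,\dots,J\}$, which determines

$$p_g=(1-r^{-j_g})/\theta.\tag{5}$$

At level $0$ the group is absent. At level $J$ it is fitted without penalty.

**Algorithm 1: Graded Group-FoBa**

```
Input:   prices λ_g, constants μ ≤ L, accuracy δ
Initial: j_g = 0 for all g;
         t_0 = least t in {1,2,4,...} with tλ_g ≥ ‖∇_g Q(0)‖²/(2L) for all g
for (ν,t) = (2,t_0), (2,t_0/2), ..., (2,1), (1,1) do
    repeat
        compute p by (5), then β and π by (3);  ω_g = r^(−ν j_g) π_g
        if some g has j_g > 0 and ω_g < tλ_g then
            j_g = j_g − 1 for one such g            // backward step
        else if some g has j_g < J and ω_g > r^(ν+1) tλ_g then
            j_g = j_g + 1 for one such g            // forward step
        else end this phase
Output:  the final p, the final β, and the set {g : j_g > 0}
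```

The algorithm works as follows.

- Each step uses one gradient and one minimization over the active groups, as in [1].
- The phases with $\nu=2$ form a warm-up, which keeps the model sparse.
- The last phase, with $\nu=1$, produces the new guarantee.

Denote the output by $p$, $\hat\beta$ and $\hat F$. Let $\tilde F\subseteq\hat F$ be the random set that contains each $g$ independently with probability $p_g$. Expectations refer to this sampling. The algorithm itself is deterministic.

**Curvature.** Fix a target set $F^*$ of $k\ge1$ groups, and let

$$B=140\kappa\delta^{-2}\lambda(F^*),\qquad\mathcal F=\{F:\lambda(F\setminus F^*)\le B+\max_g\lambda_g\}.$$

For equal prices, $\mathcal F$ consists of the sets with at most $140\kappa k/\delta^2+1$ groups outside $F^*$. Throughout, we assume that for $\beta,\beta'$ supported in a common member of $\mathcal F$,

$$Q(\beta')-Q(\beta)-\langle\nabla Q(\beta),\beta'-\beta\rangle\ \begin{cases}\ge\frac\mu2\|\beta'-\beta\|^2&\text{always},\\[2pt]\le\frac L2\|\beta'-\beta\|^2&\text{if they differ in one group.}\end{cases}\tag{6}$$

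These are the constants $\rho_-$ and $\rho_+$ of [1]. By (6), the minimizers used below exist and are unique. Let $\beta^*$ attain $V(F^*)$.

**Margins.** Nonnegative numbers $a_g$ $(g\in F^*)$ and $b_g$ $(g\notin F^*)$ are called *margins* if

$$V(F)-V(F^*)\ge\sum_{g\in F^*\setminus F}a_g-\sum_{g\in F\setminus F^*}b_g\qquad\text{for all }F\in\mathcal F.\tag{7}$$

This is no additional restriction on $Q$. Lemma 3 shows that

$$a_g=\frac\mu2\|\beta_g^*\|^2,\qquad b_g=\frac{\|\nabla_gQ(\beta^*)\|^2}{2\mu}\tag{8}$$

are always margins. Section 3.1 gives better ones for least squares.

### 2.2. Theoretical Results

**Theorem 1.** *Let $a_g,b_g$ be margins, and suppose that $\lambda_g\ge rb_g$ for all $g\notin F^*$. Then Algorithm 1 stops within $2B(2+\log_2t_0)/\min_g\lambda_g$ steps, and the following statements hold.*

*(i) For every $F'$ with $\hat F\cup F'\in\mathcal F$ and every $\beta'$ supported in $F'$,*

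$$\max\{Q(\hat\beta),\mathbb EV(\tilde F)\}-Q(\beta')+\frac{\delta\mu}{2r}\|\hat\beta-\beta'\|^2\le\Gamma\,\mathbb E\lambda(F'\setminus\tilde F)-\mathbb E\lambda(\tilde F\setminus F').\tag{9}$$

*(ii) Let $W=\{g\in F^*:a_g<r\Gamma\lambda_g\}$ be the set of weak groups, and let $\Delta=\mathbb E\lambda(W\setminus\tilde F)\le\lambda(W)$. Then*

$$\|\hat\beta-\beta^*\|^2\le\frac{2r^2\Gamma}{\delta\mu}\Delta,\qquad Q(\hat\beta)-Q(\beta^*)\le\frac{r\Gamma}{\delta}\Delta,\tag{10}$$

$$\lambda(F^*\setminus\hat F)\le\frac r\delta\Delta,\qquad\lambda(\hat F\setminus F^*)\le\frac{r^3\Gamma}{\delta^2}\Delta,\tag{11}$$

$$\frac{\delta}{r\Gamma}\,\mathbb E\lambda(\tilde F\setminus F^*)\le\mathbb E\lambda(F^*\setminus\tilde F)\le\frac r\delta\Delta.\tag{12}$$

*(iii) If $a_g>\Gamma\lambda_g$ for all $g\in F^*$, then $\hat F=F^*$ and $\hat\beta=\beta^*$.*

If (6) holds on all of $\mathbb R^d$, then (9) holds for **every** choice of prices and every $\beta'$, with no noise condition. To see this, apply the theorem with $F^*=\{1,\dots,m\}$ and $a_g=0$.

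The second theorem locates the boundary of efficient recovery. A *query* returns either $Q$ and $\nabla Q$ at any chosen point, or the minimizer in (3) for any chosen $p$. The latter includes exact minimization on any support.

**Theorem 2.** *Consider constant margins $a,b>0$, and positive numbers $\gamma\le\min_{g\in F^*}\|\beta_g^*\|$ and $\eta\ge\|\nabla Q(\beta^*)\|_{2,\infty}$.*

*(i) With a common price $\lambda$, Algorithm 1 returns $F^*$ and $\beta^*$ within $280\kappa k\delta^{-2}(2+\log_2t_0)$ steps in each of the following cases:*

- *$a/b\ge r^5\kappa$ and $\lambda=rb$;*
- *$\mu\gamma/\eta\ge r^4$ and $\lambda=r\eta^2/(2L)$.*

*(ii) For every $\kappa>1$ and $\zeta\in(0,1)$ there are $c,C>0$ such that, for every $k$, there is a distribution of instances in dimension at most $Ck$ with the following properties. Each instance is $\mu$-strongly convex and $L$-smooth on the whole space, with $L/\mu=\kappa$. Its target $\beta^*$ is the unique solution of (1), and*

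$$a/b\ge\zeta\kappa,\qquad\mu\gamma/\eta\ge\zeta.$$

*Any randomized algorithm making $N$ queries finds $F^*$ with probability at most $(N+1)e^{-ck}$, even if it knows $k,\mu,L,a,b,\gamma,\eta$.*

The proofs use four lemmas. The first compares a fractional state with an arbitrary sparse vector. Its essential feature is that the same weight $1-\theta p_g$ appears in both sums.

**Lemma 1.** *Let $\beta$ attain $\Phi(p)$, let $\beta'$ be supported in $F'$, and suppose that $\operatorname{supp}(p)\cup F'\in\mathcal F$. Then*

$$\Phi(p)-Q(\beta')+\frac{\delta\mu}{2r}\|\beta-\beta'\|^2\le K\sum_{g\in F'}(1-p_g)(1-\theta p_g)\pi_g-\sum_{g\notin F'}p_g(1-\theta p_g)\pi_g.$$

**Proof.** Since $K\ge r\kappa$, we have $\mu\ge L/K+\delta\mu/r$. Hence (4) and (6) give

$$Q(\beta')-\Phi(p)-\frac{\delta\mu}{2r}\|\beta-\beta'\|^2\ge\sum_gT_g,$$

where

$$T_g=-L(1-p_g)\langle x_g,\beta'_g-\beta_g\rangle+\frac L{2K}\|\beta'_g-\beta_g\|^2-p_g(1-p_g)\pi_g.$$

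For $g\in F'$, minimizing over $\beta'_g$ yields

$$T_g\ge-K(1-p_g)^2\pi_g-p_g(1-p_g)\pi_g=-K(1-p_g)(1-\theta p_g)\pi_g.$$

For $g\notin F'$, we have $\beta'_g-\beta_g=-p_gx_g$, so

$$T_g=\big(2p_g(1-p_g)+p_g^2/K-p_g(1-p_g)\big)\pi_g=p_g(1-\theta p_g)\pi_g.$$

Summing over $g$ proves the claim. □

The second lemma controls a single step and relates $\Phi$ to $V$.

**Lemma 2.** *Let $p,p'$ have supports in $\mathcal F$ and differ only at $g$. With $\pi_g$ computed at $p$,*

$$\Phi(p')\le\Phi(p)-(p'_g-p_g)\pi_g.\tag{13}$$

*Independent sampling from $p$ satisfies $\mathbb EV(\tilde F)\le\Phi(p)$. Consequently, for any margins,*

$$\Phi(p)-V(F^*)\ge\sum_{g\in F^*}a_g(1-p_g)-\sum_{g\notin F^*}b_gp_g.\tag{14}$$

**Proof.** Put $h=p'_g-p_g$. In the minimizer for $p$, replace the block $p_gx_g$ by $p'_gx_g$. The resulting vector is feasible for $p'$. By (4) and (6), $Q$ increases by at most $(h^2-2(1-p_g)h)\pi_g$. The penalty changes by

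$$\big(p'_g(1-p'_g)-p_g(1-p_g)\big)\pi_g=h(1-2p_g-h)\pi_g.$$

These two quantities sum to $-h\pi_g$, which proves (13).

Now let $p'_g$ be a Bernoulli variable with mean $p_g$. Then (13) gives $\mathbb E\Phi(p')\le\Phi(p)$. Rounding the coordinates one at a time gives $\mathbb EV(\tilde F)\le\Phi(p)$. Taking expectations in (7) proves (14). □

The third lemma is used for the warm-up. For a state of the algorithm, define $w_g=(r^{j_g}-1)/(K-1)\in[0,1]$. From (5),

$$1-\theta p_g=r^{-j_g},\qquad p_g=Kw_gr^{-j_g},\qquad1-p_g=(1-w_g)r^{-j_g}.\tag{15}$$

**Lemma 3.** *Every state with support in $\mathcal F$ satisfies*

$$\Phi(p)-V(F^*)\ge\frac L{2K}\sum_{g\in F^*}(1-w_g)\|\beta_g^*\|^2-\frac K{2L}\sum_{g\notin F^*}w_g\|\nabla_gQ(\beta^*)\|^2.\tag{16}$$

*Moreover, the numbers in (8) are margins.*

**Proof.** Put $\alpha=L/K\le\mu$. By (15), $L(1/p_g-1)=\alpha(1/w_g-1)$. Applying (6) at $\beta^*$ bounds $\Phi(p)-V(F^*)$ from below by

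$$\sum_g\Big[\langle\nabla_gQ(\beta^*),\beta_g-\beta_g^*\rangle+\frac\alpha2\|\beta_g-\beta_g^*\|^2+\frac\alpha2\Big(\frac1{w_g}-1\Big)\|\beta_g\|^2\Big].$$

If $w_g=0$, then $\beta_g=0$ and the last term is omitted. For $g\in F^*$ the gradient block vanishes, and the bracket is at least $\frac\alpha2(1-w_g)\|\beta_g^*\|^2$. For $g\notin F^*$ it is at least $-w_g\|\nabla_gQ(\beta^*)\|^2/(2\alpha)$. This proves (16).

When $p=w=\mathbf 1_F$ there is no penalty, so the same calculation applies with $\alpha=\mu$. This gives (7) with the numbers (8). □

The fourth lemma shows that the algorithm stays in the range where (6) is assumed.

**Lemma 4.** *Suppose that*

$$\lambda_g\ge r\|\nabla_gQ(\beta^*)\|^2/(2L)\qquad\text{for all }g\notin F^*.\tag{17}$$

*Then each warm-up phase takes at most $2B/\min_g\lambda_g$ steps, and all of its active sets $F$ satisfy $\lambda(F\setminus F^*)\le B$. Under the hypotheses of Theorem 1, condition (17) holds and the same conclusions apply to the last phase.*

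**Proof.** Smoothness and (7) give

$$\|\nabla_gQ(\beta^*)\|^2/(2L)\le V(F^*)-V(F^*\cup\{g\})\le b_g.$$

Thus the hypotheses of Theorem 1 imply (17).

*A decreasing potential.* Define $c_1(j)=j\delta/\theta$ and $c_2(j)=r(r^j-1)/\theta$. Raising a level from $j$ to $j+1$ increases $p_g$ by $d_j=\delta r^{-j-1}/\theta$, and

$$D_j:=c_\nu(j+1)-c_\nu(j)=r^{\nu(j+1)}d_j\ge\delta.$$

We also have

$$p_g\le c_1(j_g)\le Kw_g,\qquad c_2(j_g)=rKw_g.\tag{18}$$

In phase $(\nu,t)$, consider

$$E=\Phi(p)-V(F^*)+(1+\delta/2)\,t\sum_g\lambda_gc_\nu(j_g).$$

By (13), a forward step from $j$ to $j+1$ lowers $\Phi$ by more than $rt\lambda_gD_j$. A backward step from $j+1$ to $j$ raises $\Phi$ by less than $t\lambda_gD_j$. Hence every step between supports in $\mathcal F$ lowers $E$ by at least $\delta^2t\lambda_g/2$.

*A lower bound on the potential.* For an active set $F\in\mathcal F$,

$$\Phi(p)-V(F^*)\ge-\frac1r\sum_{g\notin F^*}\lambda_gc_\nu(j_g).$$

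For $\nu=2$ this follows from (16)–(18). For $\nu=1$ it follows from (14), (18) and $b_g\le\lambda_g/r$. Since $t\ge1$, $1+\delta/2-1/r\ge\delta$, and $c_\nu(j)\ge\delta$ for $j\ge1$, we obtain

$$E\ge\delta^2t\,\lambda(F\setminus F^*).\tag{19}$$

*The potential at the start of a phase.* Write

$$\lambda^*=\lambda(F^*),\qquad U=\sum_{g\in F^*}\lambda_g(1-w_g)\le\lambda^*,\qquad Y=\sum_{g\notin F^*}\lambda_gw_g.$$

Consider a state with support in $\mathcal F$ at which phase $(2,t)$ allows no step. Lemma 1 and (15) give

$$\Phi(p)-V(F^*)+\frac{\delta\mu}{2r}\|\beta-\beta^*\|^2\le Kt(r^3U-Y).\tag{20}$$

By (16) and (17), the left side is at least $-KY/r$. Therefore $(1-1/(rt))Y\le8\lambda^*$. It follows that $Y\le16\lambda^*$ if $t\ge2$, and that $\delta Y\le16\lambda^*$ if $t=1$.

Phase $(2,t)$ starts at a state where phase $(2,2t)$ allows no step. For the first phase, this follows from the choice of $t_0$. By (18), (20) and $(1+\delta/2)r\le3$, its initial potential satisfies

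$$E\le2tK(8\lambda^*-Y)+3tK(\lambda^*+Y)\le35tK\lambda^*.$$

The last phase starts where phase $(2,1)$ ends, so initially

$$E\le K(8\lambda^*-Y)+(1+\delta/2)K(\lambda^*+Y)\le18K\lambda^*.$$

Since $K<4\kappa$, each phase starts with $E\le\delta^2tB$.

*Induction.* The initial active set is empty. If the current set has $\lambda(F\setminus F^*)\le B$, then the next one belongs to $\mathcal F$. The potential therefore decreases, and (19) gives $\lambda(F\setminus F^*)\le B$ for the next set too. Thus $E$ stays in $[0,\delta^2tB]$ throughout the phase. The decrease per step gives the stated step bound. □

**Proof of Theorem 1.** There are $2+\log_2t_0$ phases, so Lemma 4 gives the step bound.

At termination, the score $\omega_g=(1-\theta p_g)\pi_g$ is at least $\lambda_g$ if $p_g>0$. It is at most $r^2\lambda_g$ if $p_g<1$. Lemma 1 therefore gives

$$\Phi(p)-Q(\beta')+\frac{\delta\mu}{2r}\|\hat\beta-\beta'\|^2\le\Gamma\sum_{g\in F'}\lambda_g(1-p_g)-\sum_{g\notin F'}\lambda_gp_g.\tag{21}$$

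Both $Q(\hat\beta)$ and $\mathbb EV(\tilde F)$ are at most $\Phi(p)$. This proves (i).

Take $\beta'=\beta^*$ in (21) and combine it with (14):

$$\sum_{g\in F^*}(a_g-\Gamma\lambda_g)(1-p_g)+\sum_{g\notin F^*}(\lambda_g-b_g)p_g+\frac{\delta\mu}{2r}\|\hat\beta-\beta^*\|^2\le0.\tag{22}$$

Under the hypothesis of (iii), all the coefficients in (22) are positive. Hence $p=\mathbf 1_{F^*}$ and $\hat\beta=\beta^*$, which proves (iii).

For (ii), put $u=\mathbb E\lambda(F^*\setminus\tilde F)$ and $v=\mathbb E\lambda(\tilde F\setminus F^*)$. The definition of $W$ gives $\sum_{g\in F^*}a_g(1-p_g)\ge r\Gamma(u-\Delta)$. Also $\lambda_g-b_g\ge\delta\lambda_g/r$. Thus (22) implies

$$\delta\Gamma u+\frac\delta rv+\frac{\delta\mu}{2r}\|\hat\beta-\beta^*\|^2\le r\Gamma\Delta.$$

This gives the first bound in (10), together with $u\le r\Delta/\delta$ and $v\le r^2\Gamma\Delta/\delta$. By (9), $Q(\hat\beta)-Q(\beta^*)\le\Gamma u$, which completes (10).

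Absent groups have $p_g=0$, and active groups have $p_g\ge\delta/r$. Hence $\lambda(F^*\setminus\hat F)\le u$ and $\lambda(\hat F\setminus F^*)\le rv/\delta$, which proves (11). Finally, (22) and $a_g\ge0$ give $\delta v/r\le\Gamma u$. This proves (12). □

**Proof of Theorem 2(i).** In the first case, $a\ge r^4\kappa\lambda>\Gamma\lambda$, so Theorem 1(iii) applies.

In the second case, (17) holds. At the end of the warm-up, (16) and (20) give

$$\sum_{g\in F^*}(1-w_g)\Big(\frac L{2K}\|\beta_g^*\|^2-Kr^3\lambda\Big)+\frac{\delta K}{r}Y+\frac{\delta\mu}{2r}\|\beta-\beta^*\|^2\le0.\tag{23}$$

Each large parenthesis is positive because $\gamma\ge r^4\eta/\mu>r^2K\eta/L$. Hence the state is $p=\mathbf 1_{F^*}$. Changing $\nu$ from $2$ to $1$ only raises the scores on $F^*$, and every other score is at most $\eta^2/(2L)<\lambda$. The last phase therefore makes no step. □

**Proof of Theorem 2(ii).** *The instances.* Use groups of size one. For $\varepsilon\in(0,1)$, put

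$$m=\lceil120k/\varepsilon^4\rceil,\qquad A=\frac{\kappa-1}{\kappa(1+\varepsilon)^2+\varepsilon}.$$

Let $S$ be a uniformly random $k$-subset of $\{1,\dots,m\}$, and let $z=\mathbf 1_S/\sqrt k$. Define

$$h(\beta)=\langle z,\beta\rangle-\varepsilon\|\beta\|,\qquad Q_0(\beta)=\tfrac12\|\beta\|^2-\sum_i\beta_i,\qquad Q_S=Q_0-\tfrac A2(h_+)^2,$$

where $h_+=\max\{h,0\}$.

*Curvature.* The function $\frac12(h_+)^2$ is continuously differentiable, including at $0$. Where $h>0$, its Hessian is

$$(z-\varepsilon y)(z-\varepsilon y)^T-\frac{\varepsilon h(\beta)}{\|\beta\|}(I-yy^T),\qquad y=\beta/\|\beta\|.$$

This matrix lies between $-\varepsilon I$ and $(1+\varepsilon)^2I$. On any line, the set $\{h>0\}$ is an interval because $h$ is concave, and $(h_+)^2$ vanishes elsewhere. Integrating along lines shows that $Q_S$ is $\mu$-strongly convex and $L$-smooth with

$$\mu=1-A(1+\varepsilon)^2,\qquad L=1+A\varepsilon.$$

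The choice of $A$ gives $L=\kappa\mu$.

*Margins.* Put $\mu_1=1-A(1-\varepsilon)^2\in(0,1)$. Since $\|\beta\|\ge\langle z,\beta\rangle$,

$$Q_S(\beta)\ge Q_0(\beta)-\tfrac{1-\mu_1}2\langle z,\beta\rangle^2,$$

with equality on nonnegative multiples of $z$. Let $F$ contain $i$ elements of $S$ and $i'$ other elements. Minimizing the quadratic on the right over vectors supported in $F$ gives

$$V(F)\ge-\frac{i}{2\,(1-(1-\mu_1)i/k)}-\frac{i'}2\ge-\frac i{2\mu_1}-\frac{i'}2.$$

For $F=S$, equality holds at $\beta^*=\mathbf 1_S/\mu_1$. Hence (7) holds for all $F$, with $F^*=S$, $a=1/(2\mu_1)$ and $b=1/2$. Since $a>b$, this $\beta^*$ is the unique solution of (1).

The gradient at $\beta^*$ is $0$ on $S$ and $-1$ elsewhere. We may therefore take $\eta=1$ and $\gamma=1/\mu_1$. As $\varepsilon\to0$, both $\mu$ and $\mu_1$ tend to $1/\kappa$. Fix $\varepsilon$, depending only on $\kappa$ and $\zeta$, so that $a/b=1/\mu_1\ge\zeta\kappa$ and $\mu\gamma/\eta=\mu/\mu_1\ge\zeta$.

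*One query.* Fix a unit vector $\beta$ independent of $S$, and let $T=\{i:|\beta_i|>\varepsilon/(2\sqrt k)\}$. Then $|T|\le4k/\varepsilon^2$, and

$$\langle z,\beta\rangle\le\varepsilon/2+\sqrt{|S\cap T|/k}.$$

Thus $h(\beta)>0$ requires $|S\cap T|\ge n:=\lceil\varepsilon^2k/4\rceil$. It follows that

$$\Pr\{h(\beta)>0\}\le\binom kn\Big(\frac{|T|}m\Big)^n\le\Big(\frac{16ek}{\varepsilon^4m}\Big)^n\le e^{-\varepsilon^2k/4}.\tag{24}$$

By homogeneity, this holds for every fixed $\beta$.

*Adaptive queries.* Fix the random bits of the algorithm and run it on $Q_0$ for at most $N$ queries. Record each queried point, each returned minimizer, and the indicator of the output set. These vectors number at most $N+1$ and do not depend on $S$. By (24), they all satisfy $h\le0$, except with probability at most $(N+1)e^{-\varepsilon^2k/4}$.

At such points, $Q_S$ and $Q_0$ have the same value and gradient. A recorded minimizer of (3) for $Q_0$ therefore satisfies the first-order conditions for $Q_S$, and is its unique minimizer too. The two runs are thus identical. Their output is not $S$, because $h(\mathbf 1_S)>0$. Averaging over the random bits completes the proof. □

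It follows that no factor $\Gamma'<\kappa$ can replace $\Gamma$ in (9) for an algorithm making polynomially many queries. Choose $\zeta\kappa>\max\{\Gamma',1\}$ and a price with $b<\lambda$ and $\Gamma'\lambda<a$. Then (7) and (9) would force $\tilde F=S$ almost surely, contradicting Theorem 2(ii).

### 2.3. The Benefit of Graded Group-FoBa

#### 2.3.1. Comparison with Group-FoBa-OMP

Use only the margins (8), and take $\delta=1$ and $\lambda_g=\eta^2/\mu$. Table 1 compares the result with (2) as $\epsilon_G$ approaches its lowest permitted value. In each column, $N$ is the number of target groups below that column's threshold.

**Table 1.** Guarantees in terms of the gradient noise $\eta$.

| Quantity | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Weak-group threshold | $8\kappa\eta/\mu$ | $8\sqrt\kappa\,\eta/\mu$ |
| Squared estimation error | $64\kappa^2\eta^2N/\mu^2$ | $128\kappa\eta^2N/\mu^2$ |
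| Objective error | $8\kappa^2\eta^2N/\mu$ | $32\kappa\eta^2N/\mu$ |
| Missed groups | $2N$ | $2N$ |
| False groups | $16\kappa^2N$ | $128\kappa N$ |

The new bounds need strong convexity on $O(\kappa k)$ groups. The analyses in [4,5] need at least order $\kappa^3k$, and [1] does not bound the supports that its algorithm visits.

Lemma 1 explains the gain. If groups are only present or absent, the weight $1-\theta p_g$ jumps between $1/K$ and $1$. A common threshold on $\pi_g$ then leaves a ratio $K^2$ between the two sums. The levels let the threshold follow this weight, which removes one factor $K$.

#### 2.3.2. Comparison with Concave Regularization and Sparsity Trade-Offs

The second case of Theorem 2(i) is the type of condition known from concave regularization [6–8]. The warm-up also retains the corresponding error bound. With $\delta=1$ and $\lambda=\eta^2/L$, inequality (23) shows that its final iterate satisfies

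$$\|\beta-\beta^*\|^2\le\frac{128\eta^2}{\mu^2}\,\big|\{g\in F^*:\|\beta_g^*\|<16\eta/\mu\}\big|.$$

We claim no novelty for these two facts.

The margin condition can hold a factor $\sqrt\kappa$ below this signal level. For example, let

$$Q(\beta)=\tfrac12\|\beta-y\|^2+(1-1/\kappa)\beta_1\beta_2,\qquad y_1=y_2=0,$$

with $|y_i|\ge\gamma>0$ on $F^*$ and $|y_i|\le\eta$ elsewhere. Here $L=1$ and $\mu=1/\kappa$, and $a=\gamma^2/2$, $b=\eta^2/2$ are margins. The gradient condition asks for $\gamma>\kappa\eta$, whereas the margin condition asks only for $\gamma>\sqrt\kappa\,\eta$.

Theorem 2 settles the problem in terms of both ratios, apart from the boundary. Recovery is efficient if $a/b>\kappa$ or $\mu\gamma/\eta>1$. It can require exponentially many queries if both ratios fall short by any fixed amount.

Finally, for equal prices, (9) implies

$$\mathbb E\big[V(\tilde F)+\lambda|\tilde F|\big]\le Q(\beta')+\lambda|F'|+(\Gamma-1)\lambda\,\mathbb E|F'\setminus\tilde F|.$$

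Bounding the last expectation by $|F'|$ gives a penalized form of the $O(\kappa k)$ trade-off in [9,10]. In the inequality above, only missed groups incur the factor $\kappa$. This is what makes exact recovery possible.

## 3. Results

We now apply Theorem 1 to the two losses considered in [1].

### 3.1. Least Squares

Let $Q(\beta)=\|y-X\beta\|^2/(2n)$, where $X$ is fixed, $y=X\beta^\circ+\xi$, and $\xi\sim N(0,\sigma^2I_n)$. Let $F^*$ be the support of $\beta^\circ$. Write $P_F$ for the orthogonal projection onto the span of the columns in $F$.

For $\alpha\in(0,1)$, put $\ell=\log(3m/\alpha)$. Take $\delta=1$ and $\lambda_g=2\sigma^2(|G_g|+4\ell)/n$. Let $\tau_g\ge0$ satisfy

$$\frac1n\|(I-P_F)X\beta^\circ\|^2\ge\sum_{g\in F^*\setminus F}\tau_g\qquad\text{for all }F\in\mathcal F.$$

These numbers are a group version of the identifiability margin used for best subset selection in [20]. By (6), one may always take $\tau_g=\mu\|\beta_g^\circ\|^2$.

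**Corollary 1.** *With probability at least $1-\alpha$, Theorem 1 applies with $a_g=(\tau_g/4-4\sigma^2\ell/n)_+$ and $b_g=\lambda_g/2$. On this event, the algorithm returns $F^*$ and the least squares fit on $F^*$ provided that*

$$\tau_g\ge132\,\kappa\sigma^2(|G_g|+4\ell)/n\qquad\text{for all }g\in F^*.$$

**Proof.** Fix $F\ne F^*$, and put

$$f=(I-P_F)X\beta^\circ,\qquad x=\ell\,|F\triangle F^*|,\qquad D=\sum_{g\in F\setminus F^*}|G_g|.$$

Then

$$2n\big(V(F)-V(F^*)\big)\ge\|f\|^2+2\langle\xi,f\rangle-\|(P_{F\cup F^*}-P_{F^*})\xi\|^2.$$

With probability at least $1-e^{-x}$,

$$2\langle\xi,f\rangle\ge-2\sigma\sqrt{2x}\,\|f\|\ge-\|f\|^2/2-4\sigma^2x.$$

The projection $P_{F\cup F^*}-P_{F^*}$ has rank at most $D$. The bound $\Pr\{\chi_D^2>D+2\sqrt{Dx}+2x\}\le e^{-x}$ of [21] shows that the last squared norm is at most $\sigma^2(2D+3x)$, with probability at least $1-e^{-x}$.

The failure probabilities over all $F$ sum to at most $2\sum_{i\ge1}(me^{-\ell})^i\le\alpha$. Outside this event, (7) holds with $b_g=\lambda_g/2$ and with the possibly negative numbers $\tau_g/4-4\sigma^2\ell/n$ in place of $a_g$. To pass to their positive parts, add to $F$ the target groups for which this number is negative. Doing so cannot increase $V(F)$.

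Finally, the stated signal condition gives $a_g\ge16\kappa\lambda_g>\Gamma\lambda_g$, so Theorem 1(iii) applies. □

The prices here contain no eigenvalue, and each group's threshold involves its own size. Even for $\tau_g=\mu\|\beta_g^\circ\|^2$, the required squared signal is of order $\kappa\sigma^2(|G_g|+\ell)/(n\mu)$. With the usual bound $\eta^2\lesssim L\sigma^2(\max_g|G_g|+\ell)/n$, the guarantee (2) requires order $\kappa^3\sigma^2(\max_g|G_g|+\ell)/(n\mu)$.

### 3.2. Logistic Regression

For labels $y_i\in\{-1,1\}$, consider

$$Q(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_iX_{i\cdot}\beta}\big)+\frac\mu2\|\beta\|^2.$$

Its Hessian lies between $\mu I$ and $\mu I+X^TX/(4n)$. Thus (6) holds on the whole space with $L=\mu+\max_g\|X_{G_g}\|_{\mathrm{op}}^2/(4n)$. By the remark after Theorem 1, inequality (9) holds for every data set, every choice of prices and every comparison vector. No model for the labels is needed.

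## 4. Discussion

Moving groups through levels removes a factor of order $\kappa$ from the estimation, objective and false-selection bounds of Group-FoBa-OMP. It also allows signal and noise to be measured, group by group, through their effect on the objective. In these terms the threshold for efficient exact recovery is $\kappa$, while the threshold for exhaustive search is $1$.

The guarantees concern Algorithm 1, which needs bounds on $\mu$ and $L$, and we do not claim them for the unmodified algorithm of [1]. The bounds (10) and (11) and exact recovery are deterministic, whereas (9) and (12) involve an average over $\tilde F$. It remains open whether one can efficiently find a single support that satisfies (9) for all targets with a factor $O(\kappa)$. The lower bound concerns general convex functions accessed through queries, and it leaves open the exact threshold for explicitly given least squares problems.

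## References

1. Peng, Z.; Zheng, G.; Huang, W. Group Forward–Backward Orthogonal Matching Pursuit for General Convex Smooth Functions. *Axioms* **2024**, *13*, 774.
2. Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory* **2011**, *57*, 4689–4708.
3. Jalali, A.; Johnson, C.; Ravikumar, P. On learning discrete graphical models using greedy methods. NIPS, 2011.
4. Liu, J.; Fujimaki, R.; Ye, J. Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. ICML, 2014.
5. Qian, W.; Li, W.; Sogawa, Y.; Fujimaki, R.; Yang, X.; Liu, J. An interactive greedy approach to group sparsity in high dimensions. arXiv:1707.02963.
6. Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Ann. Stat.* **2010**, *38*, 894–942.
7. Zhang, T. Multi-stage convex relaxation for feature selection. *Bernoulli* **2013**, *19*, 2277–2293.
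8. Huang, J.; Breheny, P.; Ma, S. A selective review of group selection in high-dimensional models. *Stat. Sci.* **2012**, *27*, 481–499.
9. Liu, H.; Barber, R.F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference* **2020**, *9*, 899–933.
10. Axiotis, K.; Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
11. Lin, H.; Mirrokni, V.; Woodruff, D.P. The condition-number barrier in sparse least squares. arXiv:2608.02588.
12. Bilu, Y.; Linial, N. Are stable instances easy? *Comb. Probab. Comput.* **2012**, *21*, 643–660.
13. Makarychev, K.; Makarychev, Y. Certified algorithms: Worst-case analysis and beyond. ITCS, 2020.
14. Pilanci, M.; Wainwright, M.J.; El Ghaoui, L. Sparse learning via Boolean relaxations. *Math. Program.* **2015**, *151*, 63–87.
15. Dong, H.; Chen, K.; Linderoth, J. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.
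16. Shalev-Shwartz, S.; Srebro, N.; Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* **2010**, *20*, 2807–2832.
17. Candès, E.; Wakin, M.; Boyd, S. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* **2008**, *14*, 877–905.
18. Xiao, L.; Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* **2013**, *23*, 1062–1091.
19. Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* **2013**, *42*, 265–304.
20. Guo, Y.; Zhu, Z.; Fan, J. Best subset selection is robust against design dependence. arXiv:2007.01478.
21. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
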